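# The Worst-Case Coverage of K-Fold Cross-Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case miscoverage of $K$-fold cross-conformal prediction and CV+ is studied as a function of the number of folds. At nominal level $\alpha$, existing results bound it by $2\alpha$ plus a small positive term, and show that the factor 2 is asymptotically attained by the leave-one-out version. We show that for i.i.d. data it is not attained with any fixed number of folds, and that with two folds the right factor is $3/2$. Our main result is that, as the number and the size of the folds grow at any relative rate, the worst-case miscoverage equals
$$2\alpha-(1+o(1))\,\alpha\sqrt{\ln K/K}.$$
The proof treats the conformal p-value as a sampled Copeland score. Few players in a tournament can have few losses, and each must pay for the noise with which its losses are measured.

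## 1 Introduction

*Cross-conformal prediction* [1] and its interval version *CV+* [2] turn a learning algorithm into prediction sets at the cost of $K$ model fits. They are natural choices when data are too scarce to set aside a calibration sample and training is too expensive to repeat once per observation.

Their weakness is the guarantee. With $K$ folds of size $m$ and nominal level $\alpha$, the probability of missing the test response is known to be at most
$$2\alpha+\min\left\{\frac{2(1-1/K)}{m+1},\ \frac{1-1/m}{K+1}\right\}\tag{1}$$
[2, Theorem 4]. Barber et al. asked whether the factor 2 is real for the leave-one-out method, the jackknife+. They showed that it is, by an example with $n$ training points and miscoverage at least $2\alpha-6\sqrt{\log n/n}$ [2, Theorem 2]. That example needs as many folds as observations, whereas in practice $K$ is much smaller than $n$. To our knowledge, it has remained open whether the factor 2 is attained in this regime, and how the worst case depends on $K$.

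We answer these questions in the language of sampled Copeland scores, borrowed from the Scalable Copeland Bandits algorithm of Zoghi, Karnin, Whiteson and de Rijke [3, §5.2]. Their analysis views the Copeland score of an arm as the mean outcome against random opponents, and charges each arm according to the variance of that outcome. It then totals the charges using the fact that at most $2d+1$ arms can have $d$ or fewer losses.

Here the arms are data points, and the test point is missed when it loses to at most an $\alpha$ fraction of the others. Counting allows this for about a $2\alpha$ fraction of the points, but only if nearly all of them sit right at the threshold. A point whose losses are noisy needs a margin to stay below the threshold, and these margins reduce the number of points that fit. The main difficulty is to show that no learner can make the noise cancel across folds.

We make three contributions:

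1. We determine the worst-case miscoverage for i.i.d. data to second order, including the constant (Theorem 9). The correction to $2\alpha$ is negative, and of larger order than the positive term in (1).
2. We show that the worst-case factor is below 2 for every fixed $K$, and equal to $3/2$ for $K=2$ (Theorem 11).
3. We show that a correction of the same order persists for exchangeable data when the fold size is even and at least $\sqrt K$ (Theorem 13).

## 2 Problem Setting

Fix $\alpha\in(0,1/2)$, and let $K,m\ge2$ and $n=Km$. There are training points $Z_1,\dots,Z_n$ and a test point $Z_0$, with $Z_i=(X_i,Y_i)$. These $n+1$ points are always assumed exchangeable. The set $[n]$ is divided into folds $I_1,\dots,I_K$ of size $m$. We write $D_{-I}$ for the training data outside $I\subseteq[n]$.

A *learner* assigns a real score $s(z;D)$ to a point $z$, given data $D$. As in [2], it is symmetric, meaning that the order of $D$ is irrelevant. The cross-conformal set consists of those $y$ for which
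$$1+\sum_{k=1}^K\sum_{i\in I_k}\mathbf 1\{s(Z_i;D_{-I_k})\ge s((X_0,y);D_{-I_k})\}>\alpha(n+1).$$

**Definition 1.** An *instance* consists of $K$, $m$, a law for the data and a learner. Its **miscoverage** is the probability that this set omits $Y_0$. We write $M(K,m)$ for the supremum of the miscoverage over instances with i.i.d. data, and $M^{\rm ex}(K,m)$ for the supremum over all instances. Throughout, $\varepsilon:=\sqrt{\ln K/K}$.

**Remark 2.** Consider the residual score $|y-\hat\mu(x)|$. The upper endpoint of the CV+ interval is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the numbers $\hat\mu_{-I_k}(X_0)+|Y_i-\hat\mu_{-I_k}(X_i)|$, where $i\in I_k$. The lower endpoint is defined symmetrically. This interval contains the cross-conformal set [2], so our upper bounds apply to it. We prove our lower bounds for the interval itself. All three theorems therefore also hold for CV+.

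We say that $z$ *beats* $z'$ under $D$ if $s(z;D)>s(z';D)$, breaking ties by independent uniform labels attached to the points. For $I\subseteq[n]$ of size $m$, let $\ell(I)$ be the fraction of points in $I$ that beat $Z_0$ under $D_{-I}$. By exchangeability, $\ell(I)$ is uniform on $\{0,1/m,\dots,1\}$. The *normalized Copeland loss* of the test point is
$$L:=\frac1K\sum_{k=1}^K\ell(I_k).$$
A miss implies $1+nL\le\alpha(n+1)$, so the miscoverage is at most $\Pr(L\le\alpha)$.

For i.i.d. data, let $P(I)$ be the probability, given $Z_0$ and $D_{-I}$, that a fresh point beats $Z_0$ under $D_{-I}$. Then $P(I)$ is uniform on $[0,1]$, and $m\ell(I)$ is conditionally $\mathrm{Bin}(m,P(I))$. Hence
$$\mathbb E\,(\ell(I)-P(I))^2\le\frac1{4m}.\tag{2}$$

## 3 Related Work

One group of guarantees views $L$ as an average of $K$ p-values [4, 5]. Twice such an average is a valid p-value [6], which gives the first term in the minimum in (1). The factor 2 is optimal for arbitrary p-values, and remains so for exchangeable ones [7]. Gasparin and Ramdas [8] use refined merging rules to obtain smaller sets with the same guarantee.

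A second group uses tournaments. Barber et al. [2] add a fictitious fold and apply the counting argument that also underlies [3] and goes back to Landau [9]. This gives the second term in the minimum. Both approaches are presented in [10, §6.2]. Our Lemma 4 is a summed form of these known arguments. Inequalities of that form define p\*-values [11], which have recently been connected to the jackknife+ and to cross-conformal prediction [12].

Neither group yields a bound below $2\alpha$. We get past this value by using the fact that a symmetric learner cannot tell how its training data were divided into folds.

The effect of unstable learners on averaged conformal p-values was examined empirically in [13, 4]. Our examples extract a random seed from the training data, as does the jackknife+ example in [2]. Coverage conditional on the training data is a separate question, studied in [14].

## 4 Method

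We use one construction for the upper bounds and another for the lower bounds.

### 4.1 Re-pairing Half-Folds

Split each fold as $I_k=A_k\cup B_k$, with $|A_k|=\lfloor m/2\rfloor$ and $|B_k|=\lceil m/2\rceil$. Define the $K\times K$ matrix
$$g_{ij}:=\ell(A_i\cup B_j).$$
Its law is invariant under permutations of the rows and, separately, of the columns. Let $\pi$ be a uniform permutation of $[K]$, independent of the data. Then
$$L_\pi:=\frac1K\sum_i g_{i\pi(i)}$$
has the same law as $L$.

Given $g$, the variable $L_\pi$ is a classical permutation statistic, however complicated the learner may be. Row and column effects cancel in this statistic, and what remains of the matrix produces approximately Gaussian noise.

### 4.2 The Two-Point Learner (TPL)

Let $Y=0$ and let $X=(u,v,t)$ be uniform on $[0,1]^3$. TPL (Algorithm 1) targets the points with $u\le\gamma$. Each fit places such a point at random below or above a level $\beta$. The downward bias is proportional to the distance between the two positions, so each point receives a margin in proportion to its noise.

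> **Algorithm 1: Two-Point Learner**
>
> **Input:** training data $D$ and parameters $\beta\in(0,1/2)$, $q\in[1/2,1)$.
>
> 1. Set $\gamma\gets\beta/q$.
> 2. Let $\xi$ be the sum modulo 1 of the $t$-coordinates in $D$.
> 3. For $x=(u,v,t)$, set
> $$p(x)=\begin{cases}u&\text{if }u>\gamma,\\ \beta-qu&\text{if }u\le\gamma\text{ and }(v+\xi)\bmod1<q,\\ \beta+(1-q)u&\text{otherwise.}\end{cases}$$
>
> **Return:** the predictor $\hat\mu(x)=p(x)-1$, whose residual score is $1-p(x)$.

## 5 Theoretical Results

Sections 5.1 and 5.2 concern the setting of [2]:

**A.** The points $Z_0,\dots,Z_n$ are i.i.d.

Section 5.3 drops this assumption. Lemmas that do not mention it need only exchangeability. Upper bounds extend to randomized learners (see Appendix A).

### 5.1 Many Folds

**Definition 3.** We use the following quantities.

1. $\mu$ is the mean entry of $g$. The mean of row $i$ is $\mu+r_i$, and the mean of column $j$ is $\mu+c_j$.
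2. $e_{ij}:=g_{ij}-\mu-r_i-c_j$ and $\tau:=\big(K^{-2}\sum_{i,j}e_{ij}^2\big)^{1/2}$. Note that $|e_{ij}|\le2$ and $\tau\le1$.
3. $G$ is the event $\{\mu\le3\alpha/2\}$.
4. $h(x):=(x-\alpha)\mathbf 1\{x\le2\alpha\}$ and $h_{ij}:=h(g_{ij})$.
5. The *waste* is $w(x):=(2\alpha-x)_+/\alpha-\mathbf 1\{x\le\alpha\}$. It satisfies $w(x)\ge(\alpha-x)_+/\alpha$ everywhere, and $w\ge1/4$ on $(\alpha,7\alpha/4]$.
6. A sequence of instances is *critical* if $K,m\to\infty$, $\Pr(L\le\alpha)\to2\alpha$ and $\mathbb Ew(L)\to0$.

The upper bound has two parts. Lemma 4 shows that miscoverage and waste share a budget of about $2\alpha$. Lemmas 5–7 show that a nearly worst-case instance wastes at least $(1-o(1))\alpha\varepsilon$.

**Lemma 4.** *We have $\Pr(L\le\alpha)+\mathbb Ew(L)\le2\alpha+\frac1{\alpha m}$. Under Assumption A, the same quantity is also at most $2\alpha+\frac1{2\alpha K}$.*

*Proof.* The quantity equals $\mathbb E(2\alpha-L)_+/\alpha$. By convexity,
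$$\mathbb E(2\alpha-L)_+\le\mathbb E(2\alpha-\ell(I_1))_+\le2\alpha^2+1/m.$$

Under Assumption A, add $m-1$ fresh points to $Z_0$ to form one more fold. Let any two points in different folds play under the data of the other $K-1$ folds. For each of the $n+m$ points, the number of losses $N_i$ has the law of $nL$.

Let $S=\{i:N_i<2\alpha n\}$. At least $|S|(|S|-m)/2$ games take place inside $S$, and each has a loser. Therefore
$$\sum_i(2\alpha n-N_i)_+\le2\alpha n|S|-\frac{|S|(|S|-m)}2\le\frac{(2\alpha n+m/2)^2}2 .$$
Taking expectations and dividing by $n(n+m)$ gives
$$\mathbb E(2\alpha-L)_+\le\frac{(2\alpha K+1/2)^2}{2K(K+1)}\le2\alpha^2+\frac1{2K}.\qquad\square$$

The next lemma, proved in Appendix B, converts noise into waste.

**Lemma 5.** *For each $\eta\in(0,1)$ there is $K_0(\alpha,\eta)$ such that every instance with $K\ge K_0$ satisfies*
$$\mathbb Ew(L)\ge(1-\eta)\frac{\varepsilon}{\alpha}\big(\mathbb E[\tau\mathbf 1_G]-\eta\big).$$

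It remains to bound the noise from below. Lemma 6 (Appendix C) shows that, along a critical sequence, a single entry of $g$ essentially determines whether $G$ occurs. This expresses the row and column effects on $G$ as unconditional second moments, which Lemma 7 (Appendix D) controls.

**Lemma 6.** *Along a critical sequence,*
$$\Pr(G)\to2\alpha,\qquad\mathbb E[|\mu-\alpha|\mathbf 1_G]\to0,\qquad\mathbb E\big|(g_{11}-\alpha)\mathbf 1_G-h_{11}\big|\to0.$$

**Lemma 7.** *Along a critical sequence satisfying Assumption A, $\liminf\mathbb E[\tau\mathbf 1_G]\ge\alpha^2$.*

The lower bounds come from TPL and are proved in Appendix E.

**Proposition 8.**

*(a) As $\min(K,m)\to\infty$, we have $M(K,m)\ge2\alpha-(1+o(1))\alpha\varepsilon$.*

*(b) For fixed $K$ and each integer $1\le j\le K/2$,*
$$\liminf_{m\to\infty}M(K,m)\ge\frac{\alpha K}{K-j}\Pr\big(\mathrm{Bin}(K,1-j/K)\ge j\big).$$

Together these give our main result.

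**Theorem 9.** *For fixed $\alpha\in(0,1/2)$, as $\min(K,m)\to\infty$,*
$$M(K,m)=2\alpha-(1+o(1))\,\alpha\sqrt{\frac{\ln K}{K}}.$$

*Proof.* The lower bound is Proposition 8(a). If the upper bound fails, there are $\delta\in(0,1)$ and a sequence of i.i.d. instances with $K,m\to\infty$ and $\Pr(L\le\alpha)\ge2\alpha-(1-\delta)\alpha\varepsilon$.

Since $1/K=o(\varepsilon)$, Lemma 4 shows that this sequence is critical and that $\limsup\mathbb Ew(L)/\varepsilon\le(1-\delta)\alpha$. Lemmas 5 and 7 give $\liminf\mathbb Ew(L)/\varepsilon\ge(1-\eta)(\alpha^2-\eta)/\alpha$ for every $\eta\in(0,1)$. For small $\eta$ these contradict each other. $\square$

### 5.2 A Fixed Number of Folds

Define the worst-case factor $F_K:=\limsup_{m\to\infty}M(K,m)/\alpha$. Theorem 9 implies that $F_K=2-(1+o(1))\sqrt{\ln K/K}$, but says nothing about a particular $K$. For that we study $\bar P:=K^{-1}\sum_kP(I_k)$. The following lemma is proved in Appendix F.

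**Lemma 10.** *Under Assumption A, every $\beta\in(0,1/2)$ satisfies $\Pr(\bar P\le\beta)\le\big(2-\frac1{9K^2}\big)\beta$. If $K=2$, then $\Pr(\bar P\le\beta)\le3\beta/2$.*

**Theorem 11.** *For every $K\ge2$ we have $F_K\le2-\frac1{9K^2}$. Moreover, $M(2,m)\to3\alpha/2$ as $m\to\infty$.*

*Proof.* By (2) and convexity, $\mathbb E(L-\bar P)^2\le1/(4m)$. Hence, for $\alpha<\beta<1/2$,
$$\Pr(L\le\alpha)\le\Pr(\bar P\le\beta)+\frac1{4m(\beta-\alpha)^2}.$$
Apply Lemma 10, let $m\to\infty$, and then let $\beta\downarrow\alpha$. For $K=2$, Proposition 8(b) with $j=1$ gives the matching lower bound. $\square$

Proposition 8(b) also gives $F_5>1.52$ (with $j=2$) and $F_{10}>1.57$ (with $j=4$). So a substantial inflation of the nominal level is possible at the usual values of $K$.

### 5.3 Exchangeable Data

Without independence, we can still show that some noise survives. The proof is in Appendix G.

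**Lemma 12.** *Along a critical sequence with $m$ even, $\mathbb E[\tau\mathbf 1_G]$ does not tend to zero.*

**Theorem 13.** *There are $c>0$ and $K_0$, depending only on $\alpha$, such that for all $K\ge K_0$ and all even $m\ge\sqrt K$,*
$$2\alpha-2\alpha\varepsilon\le M^{\rm ex}(K,m)\le2\alpha-c\,\varepsilon.$$

*Proof.* The lower bound follows from Proposition 8(a). If the upper bound fails, there is a sequence of such instances with $K\to\infty$ and $\Pr(L\le\alpha)\ge2\alpha-o(\varepsilon)$. Since $1/m=o(\varepsilon)$, Lemma 4 shows that it is critical and that $\mathbb Ew(L)=o(\varepsilon)$. Lemma 5 then forces $\mathbb E[\tau\mathbf 1_G]\to0$, contradicting Lemma 12. $\square$

**Remark 14.** Theorem 11 does need independence. Let $K=2$ and $\gamma<2\alpha$, and let the features be the numbers $i/(n+1)$, $1\le i\le n+1$, in random order. Use the score $1-x$, except that if the point $1$ is in the training set, points $x\le\gamma$ receive the score $1-\gamma+x$.

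For a test point $x\le\gamma$, exactly one of the two fits uses the exception. The two fold losses are close to $x$ and $\gamma-x$ for large $m$, so $L\to\gamma/2<\alpha$ in probability. Together with Lemma 4, this gives $M^{\rm ex}(2,m)\to2\alpha$.

## 6 Conclusion

For i.i.d. data, the factor 2 in the guarantee for $K$-fold cross-conformal prediction and CV+ is not attained at any fixed $K$. With large folds, it is approached at the rate $\sqrt{\ln K/K}$, with leading constant one.

We have not determined $F_K$ for any $K\ge3$. The bound in Theorem 11 is numerically close to 2, and the error term in Theorem 9 is not explicit. The most useful next step would be to close the gap at $K=5$ and $K=10$. The sharp second-order term also remains open for exchangeable data and for folds of bounded size.

# Appendix

## A Background Material

**Combinatorial central limit theorem** [15, 16]. For a fixed matrix $g$, the sum $\sum_ig_{i\pi(i)}$ has mean $K\mu$ and variance $\sigma^2=\sum_{i,j}e_{ij}^2/(K-1)$. If $\sigma>0$, the distribution function of the standardized sum is uniformly within $C_0\sum_{i,j}|e_{ij}|^3/(K\sigma^3)$ of the standard normal distribution function $\Phi$, where $C_0$ is an absolute constant. In our notation,
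$$\operatorname{Var}(L_\pi\mid g)=\frac{\tau^2}{K-1},\qquad\sup_x\left|\Pr\left(\frac{(L_\pi-\mu)\sqrt{K-1}}{\tau}\le x\ \Big|\ g\right)-\Phi(x)\right|\le\frac{2C_0}{\tau\sqrt K}.\tag{3}$$

**Hoeffding decomposition** [17]. Let $f$ be a square-integrable symmetric function of $N$ i.i.d. points. There are weights $\omega_0,\dots,\omega_N\ge0$ with sum $\mathbb Ef^2$ and the following property. If two samples $D,D'$ share $N-j$ points and are otherwise independent, then
$$\mathbb E[f(D)f(D')]=\sum_d\omega_d\,q_d(j),\qquad q_d(j):=\binom{N-j}{d}\Big/\binom Nd.\tag{4}$$

**Bernstein's inequality.** The average of $K$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$ exceeds its mean by more than $x$ with probability at most $\exp\big(-Kx^2/(2\sigma^2+2x/3)\big)$.

**Seeds.** If $t_1,\dots,t_n$ are i.i.d. uniform on $[0,1]$, then the variables $\xi_k=\sum_{i\notin I_k}t_i\bmod1$ are i.i.d. uniform. Indeed, they are obtained from the fold sums by applying the integer matrix $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. This matrix is nonsingular, so all nontrivial Fourier coefficients of their joint law vanish.

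Consequently, a learner that uses an independent seed for each fit can be simulated by a deterministic one on data with an extra coordinate. A seed shared by all fits is handled by conditioning on it.

## B Proof of Lemma 5

Condition on a matrix $g$ with $\mu\le3\alpha/2$ and $\tau\ge\eta$. We show that for $K\ge K_0(\alpha,\eta)$,
$$\mathbb E[w(L_\pi)\mid g]\ge(1-\eta)\tau\varepsilon/\alpha.\tag{5}$$

1. **The margin is large: $\mu\le\alpha-(1-\eta)\tau\varepsilon$.** Since $w(x)\ge(\alpha-x)/\alpha$, the left side of (5) is at least $(\alpha-\mu)/\alpha$, which suffices.

2. **The margin is small: $\mu>\alpha-(1-\eta)\tau\varepsilon$.** By (3) and Chebyshev's inequality,
$$\Pr(\alpha<L_\pi\le7\alpha/4\mid g)\ge1-\Phi\big((1-\eta)\sqrt{\ln K}\big)-\frac{2C_0}{\eta\sqrt K}-\frac{16}{\alpha^2(K-1)}.$$
The right side is $K^{-(1-\eta)^2/2+o(1)}$, which exceeds $4\varepsilon/\alpha$ for large $K$. Since $w\ge1/4$ on this interval and $\tau\le1$, (5) follows.

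Now average over $g$. The lemma follows because $w\ge0$, the variables $L_\pi$ and $L$ have the same law, and $\mathbb E[\tau\mathbf 1_G\mathbf 1\{\tau\ge\eta\}]\ge\mathbb E[\tau\mathbf 1_G]-\eta$. $\square$

## C Proof of Lemma 6

Let $H=\{L_\pi\le\alpha\}$, so that $\Pr(H)\to2\alpha$. Since $\mathbb Ew(L_\pi)\to0$, the two lower bounds on $w$ in Definition 3 give
$$\mathbb E[|L_\pi-\alpha|\mathbf 1_H]\to0,\qquad\Pr(\alpha<L_\pi\le7\alpha/4)\to0.$$
Also $\mathbb E(L_\pi-\mu)^2\to0$ by (3). On the symmetric difference $G\triangle H$, either $\alpha<L_\pi\le7\alpha/4$ or $|L_\pi-\mu|\ge\alpha/4$. Hence $\Pr(G\triangle H)\to0$, and the first two claims follow.

The event $G$ is unchanged by row and column permutations, so $\mathbb E[g_{11}\mathbf 1_G]=\mathbb E[\mu\mathbf 1_G]\to2\alpha^2$. Let $G'=\{g_{11}\le2\alpha\}$. Since $g_{11}$ converges in law to the uniform distribution on $[0,1]$,
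$$\mathbb E\big[|g_{11}-2\alpha|\mathbf 1_{G\triangle G'}\big]=\mathbb E[(g_{11}-2\alpha)\mathbf 1_G]-\mathbb E[(g_{11}-2\alpha)\mathbf 1_{G'}]\to-2\alpha^2+2\alpha^2=0.$$
For each $\delta>0$ we have $\Pr(|g_{11}-2\alpha|<\delta)\le2\delta+o(1)$. Thus $\Pr(G\triangle G')\to0$, which is enough for the third claim. $\square$

By invariance, the third claim holds for every entry $(i,j)$ with the same error. All variables involved are bounded. We may therefore replace $(g_{ij}-\alpha)\mathbf 1_G$ by $h_{ij}$ in the expectation of any product of boundedly many such factors, at a cost of $o(1)$.

## D Proof of Lemma 7

Let $f_{ij}:=h(P(A_i\cup B_j))$. The function $h$ is bounded and Lipschitz on each side of $2\alpha$, and $P(A_i\cup B_j)$ is uniform. So (2) gives $\mathbb E|f_{ij}-h_{ij}|\to0$.

Given $Z_0$, the variables $f_{ij}$ are values of a single symmetric function of $N=n-m$ i.i.d. points. Apply (4) conditionally on $Z_0$ and average the weights. We obtain $\omega_d\ge0$ with $\sum_d\omega_d\le1$ such that $\kappa(j):=\sum_d\omega_dq_d(j)$ satisfies
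$$\mathbb E[f_{11}f_{22}]=\kappa(m),\qquad\mathbb E[f_{11}f_{12}]=\kappa(\lceil m/2\rceil),\qquad\mathbb E[f_{11}f_{21}]=\kappa(\lfloor m/2\rfloor).$$

**Step 1: $\kappa(m)\to0$.** Expand $(\mu-\alpha)^2$ as an average over pairs of entries. All but an $O(1/K)$ fraction of the pairs lie in distinct rows and distinct columns. By Lemma 6,
$$\kappa(m)=\mathbb E[(\mu-\alpha)^2\mathbf 1_G]+o(1)\to0.$$

**Step 2: half-folds.** We claim that if $K\ge5$ and $m/3\le j\le m$, then
$$\kappa(j)\le\kappa(m)^{1/6}+e^{-m/6}.\tag{6}$$
Suppose first that $d\le N/2$, and put $x_i=m/(N-i)$ for $0\le i<d$. Since $m\le N/4$, each $x_i$ is at most $1/2$. Therefore
$$q_d(m)=\prod_{i<d}(1-x_i)\ge e^{-2\sum x_i},\qquad q_d(j)=\prod_{i<d}\Big(1-\frac jm x_i\Big)\le e^{-\frac13\sum x_i}\le q_d(m)^{1/6}.$$
If instead $d>N/2$, then $q_d(j)\le(1-j/N)^d\le e^{-m/6}$. Summing with the weights $\omega_d$ and applying Hölder's inequality proves (6).

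**Step 3: row and column effects vanish.** Expanding the square of a row mean gives
$$\mathbb E[(\mu+r_1-\alpha)^2\mathbf 1_G]=\kappa(\lceil m/2\rceil)+o(1).$$
This tends to zero by Steps 1 and 2. With Lemma 6, it follows that $\mathbb E[|r_1|\mathbf 1_G]\to0$. Since $\lfloor m/2\rfloor\ge m/3$, the same argument gives $\mathbb E[|c_1|\mathbf 1_G]\to0$.

Finally, $\tau$ is at least the average of the $|e_{ij}|$. Hence
$$\mathbb E[\tau\mathbf 1_G]\ge\mathbb E[|e_{11}|\mathbf 1_G]=\mathbb E[|g_{11}-\alpha|\mathbf 1_G]+o(1)=\int_0^{2\alpha}|x-\alpha|\,dx+o(1)=\alpha^2+o(1).\qquad\square$$

## E Proof of Proposition 8

Run TPL. For each seed $\xi$, the three cases of Algorithm 1 spread masses $1-\gamma$, $\beta$ and $\gamma-\beta$ uniformly over $[\gamma,1]$, $[0,\beta]$ and $[\beta,\gamma]$ respectively. So $p(X)$ is uniform and ties have probability zero. If $p_k$ is the function fitted without fold $k$, then $P(I_k)=p_k(X_0)$.

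The numbers defining the upper endpoint of CV+ are $p_k(X_0)-p_k(X_i)$ for $i\in I_k$. Exactly $n-nL$ of them are negative. Thus, if $L\le\alpha-1/n$, the upper endpoint is negative and both methods miss $Y_0=0$.

By Appendix A, the $K$ seeds are i.i.d. and independent of all $(u,v)$-coordinates. Condition on a test point with $u\le\gamma$. The variables $P(I_k)$ are then i.i.d., equal to $\beta-qu$ with probability $q$ and to $\beta+(1-q)u$ otherwise. Each $\ell(I_k)$ depends only on its own seed and the $(u,v)$-coordinates in its own fold. So these losses are also i.i.d., with
$$\text{mean }\ \beta-(2q-1)u\qquad\text{and variance }\ \sigma^2\le\frac{u^2}4+\frac1{4m}.$$

**(a)** Fix $\eta>0$. Set $q=1/2+\varepsilon/4$ and $\beta=\alpha-1/n-\eta\varepsilon$. Take $K$ and $m$ large enough that $\beta>0$, $\varepsilon\le\eta$ and $m\ge\eta^{-2}$.

With $b=\eta+u/2$, the conditional mean of $L$ is $\alpha-1/n-\varepsilon b$. Moreover,
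$$\sigma^2+\varepsilon b/3\le(b-\eta/2)^2+\eta b/3\le b^2.$$
By Bernstein's inequality, $L>\alpha-1/n$ has conditional probability at most $e^{-K\varepsilon^2/2}=K^{-1/2}$. Since $\gamma=2\beta/(1+\varepsilon/2)$, the miscoverage is at least
$$\gamma(1-K^{-1/2})\ge2\alpha-\alpha\varepsilon-2\eta\varepsilon-2/n-K^{-1/2}.$$
The last two terms are $o(\varepsilon)$, and $\eta$ is arbitrary.

**(b)** Set $q=1-j/K$ and fix $\beta<\alpha$. For $u\le\gamma$, we have $\bar P\le\beta$ whenever at least $j$ of the $P(I_k)$ take their lower value. Hence $\Pr(\bar P\le\beta)\ge(\beta/q)\Pr(\mathrm{Bin}(K,q)\ge j)$. By (2), $L-\bar P\to0$ in probability as $m\to\infty$. Letting $\beta\uparrow\alpha$ completes the proof. $\square$

## F Proof of Lemma 10

Let $x_k=P(I_k)/\beta$. For $k\ne l$, condition on $Z_0$ and on the folds other than $k$ and $l$. By symmetry of the learner, $x_k$ and $x_l$ are then the same function of fold $l$ and of fold $k$ respectively. They are thus conditionally i.i.d.

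**Two folds.** Let $a=\Pr(x_1\le1\mid Z_0)$ and $b=\Pr(1<x_1\le2\mid Z_0)$. Both have mean $\beta$. The event $\bar P\le\beta$ requires that both $x_k$ are at most 2 and that one is at most 1. Its conditional probability is therefore at most
$$a^2+2ab=\frac{(5a+b)(a+b)-(a-b)^2}4\le\frac{5a+b}4.$$
Taking expectations gives $3\beta/2$.

**Any number of folds.** Let $\lambda=1/(3K)\le1/6$, and define
$$\psi(x)=(1-x)\mathbf 1\{x\le2\},\qquad\phi(x)=(2-x)_++(\lambda-|x-2|)_+.$$
Write $\bar x$, $\bar\psi$ and $\bar\phi$ for the averages of $x_k$, $\psi(x_k)$ and $\phi(x_k)$ over $k$. We claim that for all $x_1,\dots,x_K\ge0$,
$$\mathbf 1\{\bar x\le1\}+\lambda\bar\psi^{\,2}\le\bar\phi.\tag{7}$$

1. **$\bar x>1$.** We have $\phi\ge\lambda$ on $[0,2]$, so $\phi\ge\lambda\psi^2$ on $[0,\infty)$. Jensen's inequality gives (7).

2. **$\bar x\le1$.** Let $\theta\le1/2$ be the fraction of indices with $x_k>2$, and put $y=1-\bar x+K^{-1}\sum_k(x_k-2)_+\ge0$. Then $\bar\psi=y+\theta$ and
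$$\bar\phi-1=y+\frac1K\sum_k(\lambda-|x_k-2|)_+\ge\max(y,\lambda\theta).$$
If $y\ge\lambda$, then (7) follows from $|\bar\psi|\le1$. Otherwise $\bar\psi\le2/3$, and
$$\lambda\bar\psi^{\,2}\le\tfrac23(\lambda y+\lambda\theta)\le\tfrac23(\lambda+1)\max(y,\lambda\theta)\le\max(y,\lambda\theta).$$

Since each pair is conditionally i.i.d., $\mathbb E[\psi(x_k)\psi(x_l)]\ge0$. Therefore $\mathbb E\bar\psi^{\,2}\ge\mathbb E\psi(x_1)^2/K=2\beta/(3K)$. Also $\mathbb E\bar\phi\le\beta(2+\lambda^2)$. Taking expectations in (7),
$$\Pr(\bar P\le\beta)\le\beta\Big(2+\lambda^2-\frac{2\lambda}{3K}\Big)=\beta\Big(2-\frac1{9K^2}\Big).\qquad\square$$

## G Proof of Lemma 12

Suppose that $\mathbb E[\tau\mathbf 1_G]\to0$. By Lemma 6, $\mathbb E|(r_1+c_1)\mathbf 1_G-h_{11}|\to0$, and so
$$\mathbb E[(r_1+c_1)^2\mathbf 1_G]\to\frac{2\alpha^3}3,\qquad\mathbb E[(r_1+c_1)^4\mathbf 1_G]\to\frac{2\alpha^5}5.\tag{8}$$

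Let $R=K^{-1}\sum_ir_i^2$ and $C=K^{-1}\sum_jc_j^2$. Expand the row and column means, and discard the $O(1/K)$ fraction of terms in which two row indices or two column indices coincide. Lemma 6 then gives, up to $o(1)$,
$$\mathbb E[R^2\mathbf 1_G]=\mathbb E[h_{11}h_{12}h_{23}h_{24}],$$
$$\mathbb E[RC\,\mathbf 1_G]=\mathbb E[h_{11}h_{12}h_{23}h_{33}],$$
$$\mathbb E[C^2\mathbf 1_G]=\mathbb E[h_{11}h_{21}h_{32}h_{42}].$$
Regard the $2K$ half-folds as vertices and the held-out pairs as edges. Each of these products consists of two disjoint paths with two edges each. Because $m$ is even, all $2K$ half-folds have the same size and are exchangeable. The three right sides are therefore equal, which gives $\mathbb E[(R-C)^2\mathbf 1_G]\to0$.

Since the $r_i$ and the $c_j$ each sum to zero, the average of $(r_i+c_j)^2$ over $i,j$ is $R+C$. The average of $(r_i+c_j)^4$ is at least
$$R^2+C^2+6RC=2(R+C)^2-(R-C)^2.$$
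By invariance, the Cauchy–Schwarz inequality, $\Pr(G)\to2\alpha$ and the first limit in (8),
$$\liminf\mathbb E[(r_1+c_1)^4\mathbf 1_G]\ge\frac{2(2\alpha^3/3)^2}{2\alpha}=\frac{4\alpha^5}9.$$
Since $4/9>2/5$, this contradicts the second limit in (8). $\square$
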